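# The Bipartite Implication Polytope: A Short Proof of the Convex-Hull Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bipartite implication polytope describes three choices, the first two of which determine the third through a relation matrix. Burlacu, Gemander and Kuen proved that, for each relation matrix, this polytope is described by the multiple-choice equations, the lower bounds and finitely many $n$-block inequalities.

We give a short proof of their theorem. Validity follows from inclusion–exclusion for two sets. For completeness, we show that adding multiple-choice equations turns every valid integer inequality into an $n$-block inequality with possibly weakened coefficients on the implied variables. The argument needs no induction, rounding, lifting or case distinction. We also show that the number of blocks must depend on the matrix: for each $\alpha\ge2$, some $\alpha\times\alpha$ matrix requires an inequality with at least $2^{\alpha-1}$ blocks.

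**Keywords:** Bipartite Implication Polytope, Boolean Quadric Polytope, Multiple-Choice Constraints, Convex Hull

**MSC Codes:** 90C09, 90C27, 90C57

## 1 Introduction

Padberg's boolean quadric polytope [6] has a coordinate for each node of a graph and a product coordinate for each edge. Suppose that the graph is complete bipartite and that exactly one node is selected on each side, so that exactly one edge is active. If the edges are divided into groups and only the group of the active edge is recorded, one obtains the *bipartite implication polytope* (BIP) of Burlacu, Gemander and Kuen [3]. They found this structure in stochastic railway timetabling and in the quadratic assignment problem. Their main theorem describes the BIP by inequalities built from nested families of submatrices, called blocks. This paper gives a simpler proof of that theorem.

**Related Literature** The proof in [3] has three stages. Validity of the $n$-block inequalities is shown by an induction on $n$ with rounding arguments [3, Lemma 2]. The inequalities equivalent to an $n$-block inequality are then characterized by three conditions on their coefficients [3, Lemma 4]. Finally, these conditions are verified for every facet other than a lower bound, using its tight vertices and a lifting argument [3, Lemma 5]. The convex-hull statement is [3, Theorem 6].

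Braun, Burlacu, Kuen and Rolsing [2] study a multipartite generalization and a set-valued variant, and characterize the nontrivial facets. We know that work only from its abstract, so our comparison of proofs is with [3]. A related polytope, which keeps the individual products and has multiple-choice constraints on one side, is studied in [1].

Membership in the BIP can also be viewed as the existence of a probability distribution with three given marginals and prescribed support. Duality for such problems is classical, see Kellerer [5], and a polyhedral counterpart is Fulkerson's theory of blocking pairs [4]. This viewpoint suggests treating all valid inequalities at once, but we use no result from either theory.

**Contribution** We prove both [3, Theorem 6] and the facet statement [3, Lemma 5] for every relation matrix, whatever the dimension of its polytope. We take three ingredients from [3, Section 3]: shifting coefficients by the multiple-choice equations, reading blocks off the level sets of the coefficients, and counting the blocks that contain a cell.

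The simplification lies in the choice of the shift. In [3], the smallest coefficient of an implied variable is shifted to zero. This fixes the number of blocks, and the facet property is then used to show that the other coefficients fit that number. We instead take the number of blocks large, so that the coefficients fit for every valid integer inequality. The three coefficient conditions and the analysis of facets become unnecessary. We also replace the inductive validity proof by a one-line count.

Two supplements are not needed for this proof. The first recovers the normalization used in [3]. The second shows that no bound on the number of blocks works for all matrices.

**Structure of the Paper** Section 2 fixes the notation. Section 3 contains the two lemmas on which the proof rests. Section 4 derives the theorem and the two supplements, and Section 5 concludes.

## 2 Problem Definition

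Write $[n]=\{1,\dots,n\}$, let $e_i$ denote a unit vector, and let $\mathbf 1$ denote an all-ones vector. For positive integers $\alpha,\beta,\gamma$, a *relation matrix* is a matrix $M\in[\gamma]^{\alpha\times\beta}$ in which every $l\in[\gamma]$ occurs. Selecting row $i$ and column $j$ forces the selection of $M_{ij}$. The feasible binary points $(x,y,z)$ and their convex hull are therefore

$$v_{ij}:=(e_i,e_j,e_{M_{ij}}),\qquad BIP(M):=\operatorname{conv}\{v_{ij}: i\in[\alpha],\ j\in[\beta]\}.$$

The lower bounds and the multiple-choice equations define the product of simplices

$$\Delta:=\{(x,y,z)\in\mathbb R_{\ge0}^{\alpha+\beta+\gamma}:\ \mathbf 1^\top x=\mathbf 1^\top y=\mathbf 1^\top z=1\},$$

which contains $BIP(M)$. The *slack* of an inequality $f\le g$ is the function $g-f$.

We use two textbook facts about arbitrary polytopes [7, Chapters 7 and 8]. Neither requires full dimension, and the second serves only to translate the result into a statement about facets.

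* **(F1)** The convex hull of finitely many integer points is the solution set of finitely many linear inequalities with integer coefficients and integer constants.
* **(F2)** If a polytope is the solution set of finitely many linear equations and inequalities, then each of its facets is induced by one of these inequalities.

## 3 Valid Inequalities

We recall the $n$-block inequalities and check their validity. We then show that each valid integer inequality follows from one of them.

### 3.1 n-Block Inequalities

For $n\ge1$, choose nonempty sets

$$[\alpha]\supseteq X_1\supseteq\dots\supseteq X_n,\qquad Y_1\subseteq\dots\subseteq Y_n\subseteq[\beta].$$

The products $X_k\times Y_k$ are the *blocks*, and repetitions are allowed. Put

$$A_i:=\{k\in[n]:i\in X_k\},\qquad B_j:=\{k\in[n]:j\in Y_k\},$$

so that $A_i\cap B_j$ indexes the blocks containing the cell $(i,j)$. The associated *$n$-block inequality* [3, (4)–(7)] is

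$$a^\top x+b^\top y\le c^\top z+n, \tag{1}$$

where

$$a_i:=|A_i|,\qquad b_j:=|B_j|,\qquad c_l:=\max_{(i,j):\,M_{ij}=l}|A_i\cap B_j|. \tag{2}$$

**Lemma 1.** *Every $n$-block inequality holds on $BIP(M)$.*

*Proof.* At the point $v_{ij}$, we have

$$a_i+b_j=|A_i\cap B_j|+|A_i\cup B_j|\le c_{M_{ij}}+n. \qquad\square$$

**Definition 2** ([3, Definition 3]). The *rank-$m$ closure* $P^{(m)}(M)$ consists of the points of $\Delta$ that satisfy all $n$-block inequalities with $n\le m$.

For given $M$ and $m$, there are only finitely many such inequalities.

### 3.2 From Valid Inequalities to Blocks

**Lemma 3.** *Every inequality $\tilde a^\top x+\tilde b^\top y\le\tilde c^\top z+d$ with integer data that is valid for $BIP(M)$ is implied on $\Delta$ by a single $n$-block inequality, for some $n\ge1$.*

*Proof.* Choose a positive integer $n$ such that any two entries of $\tilde a$, and any two entries of $\tilde b$, differ by at most $n/2$. With $p:=n-\max_i\tilde a_i$ and $q:=n-\max_j\tilde b_j$, set

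$$a:=\tilde a+p\mathbf 1,\qquad b:=\tilde b+q\mathbf 1,\qquad c':=\tilde c+(p+q+d-n)\mathbf 1 .$$

On $\Delta$, the given inequality is the same as

$$a^\top x+b^\top y\le c'^\top z+n. \tag{3}$$

Both $a$ and $b$ have integer entries between $n/2$ and $n$, and both attain $n$. Hence the sets

$$X_k:=\{i:a_i\ge k\},\qquad Y_k:=\{j:b_j>n-k\},\qquad k\in[n],$$

are nonempty and nested as required. For these blocks, $A_i$ consists of the first $a_i$ elements of $[n]$ and $B_j$ of the last $b_j$. Their $n$-block inequality thus has the same coefficients $a$ and $b$ as (3). Moreover,

$$|A_i\cap B_j|=a_i+b_j-n\le c'_{M_{ij}},$$

where the equation uses $a_i+b_j\ge n$ and the inequality is (3) at $v_{ij}$. By (2), we get $c\le c'$. Since $z\ge0$ on $\Delta$, inequality (1) implies (3). $\square$

**Example 1.** It is observed in [3, Section 2] that $x_1+y_2+y_3=z_1+2z_2$ holds on $BIP(M)$ for

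$$M=\begin{pmatrix}1&2&2\\3&1&1\\3&1&1\end{pmatrix}.$$

Apply the construction to the direction "$\le$" with $n=2$. It gives $p=q=1$, the blocks $\{1,2,3\}\times\{2,3\}$ and $\{1\}\times\{1,2,3\}$, and the 2-block inequality

$$2x_1+x_2+x_3+y_1+2y_2+2y_3\le z_1+2z_2+2 .$$

The other direction is handled in the same way, so additional equations of the polytope need no separate treatment.

## 4 Facets

The complete description, and with it the statement about facets, follows directly from the two lemmas.

### 4.1 Convex Hull

**Theorem 4** ([3, Theorem 6 and Lemma 5]). *For every relation matrix $M$ there is a positive integer $\bar n$ such that*

$$BIP(M)=P^{(\bar n)}(M).$$

*Each facet of $BIP(M)$ is induced by an $n$-block inequality with $n\le\bar n$ or by a lower bound.*

*Proof.* By (F1), $BIP(M)$ is the solution set of finitely many integer inequalities. Apply Lemma 3 to each of them, and let $\bar n$ be the largest number of blocks used. Every point of $P^{(\bar n)}(M)$ then satisfies all of these inequalities, so $P^{(\bar n)}(M)\subseteq BIP(M)$. Lemma 1 gives the opposite inclusion. The claim about facets follows from (F2). $\square$

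This completes the proof of the main theorem.

### 4.2 Normalizing n-Block Inequalities

In [3, Sections 3.2 and 4.2], block inequalities are represented with the additional convention $\min_l c_l=0$. The theorem also holds under this convention.

**Corollary 5.** *For every $M$ and $m$, the closure $P^{(m)}(M)$ is unchanged if only block inequalities with $\min_l c_l=0$ are imposed. Both statements of Theorem 4 therefore hold for this smaller class.*

*Proof.* Consider an $n$-block inequality with $c\ge\mathbf 1$. If $n=1$, it holds on all of $\Delta$, where its left side is at most $2$ and its right side is at least $2$.

If $n\ge2$, pass to the $n-1$ nested blocks $X_{k+1}\times Y_k$, $k\in[n-1]$. The sets $A_i$ are initial segments of $[n]$ and the sets $B_j$ are final segments. Hence this step removes exactly the largest element from each nonempty set $A_i$, $B_j$ and $A_i\cap B_j$, and leaves the empty ones empty. The new coefficients satisfy $\hat a\ge a-\mathbf 1$, $\hat b\ge b-\mathbf 1$ and $\hat c=c-\mathbf 1$. On $\Delta$, the new inequality therefore gives

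$$a^\top x+b^\top y\le\hat a^\top x+\hat b^\top y+2\le\hat c^\top z+n+1=c^\top z+n .$$

Repeating the step, we reach an inequality that implies the original one on $\Delta$ and either has a zero $z$-coefficient or holds on all of $\Delta$. This proves the first claim. The second follows from Theorem 4 and (F2). $\square$

### 4.3 Dependence of the Rank on the Matrix

In [3, Theorem 6], the number $\bar n$ is called fixed. This has to mean fixed for the given matrix, as in Theorem 4, because the statement is false for any bound independent of $M$.

**Proposition 6.** *For each $\alpha\ge2$ there is an $\alpha\times\alpha$ relation matrix $M$ such that $P^{(m)}(M)=BIP(M)$ requires $m\ge2^{\alpha-1}$.*

*Proof.* Let $s_1:=0$ and $s_i:=2^{i-2}$ for $2\le i\le\alpha$. List the distinct sums $s_i+s_j$ as $t_1,\dots,t_\gamma$, and define $M$ by $t_{M_{ij}}=s_i+s_j$. The equation $s^\top x+s^\top y=t^\top z$ holds on $BIP(M)$ but not on all of $\Delta$, so $\dim BIP(M)<\dim\Delta$.

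Suppose that $P^{(m)}(M)=BIP(M)$, and let $\bar v$ be the average of all points $v_{ij}$. Among the finitely many $n$-block inequalities with $n\le m$, one has a slack that vanishes at $\bar v$ but not on all of $\Delta$. Otherwise $P^{(m)}(M)$ would contain a neighborhood of $\bar v$ in $\Delta$, contrary to the dimensions. By Lemma 1, this slack is nonnegative at every $v_{ij}$. Its average over these points is zero, so

$$a_i+b_j=c_{M_{ij}}+n\qquad\text{for all } i,j\in[\alpha]. \tag{4}$$

From $M_{i1}=M_{1i}$ and (4), we obtain $a_i-a_1=b_i-b_1=:g_i$. For $2\le i<\alpha$, the identity $M_{ii}=M_{i+1,1}$ gives $g_{i+1}=2g_i$. Thus $g_i=\delta s_i$ for all $i$, with the integer $\delta:=g_2$, and

$$c_{M_{ij}}-c_{M_{11}}=\delta\,(s_i+s_j).$$

If $\delta=0$, then $a$, $b$ and $c$ are constant vectors, and (4) makes the slack vanish on all of $\Delta$. Hence $|\delta|\ge1$. Since all entries of $c$ lie between $0$ and $n$, we conclude that

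$$m\ge n\ge|c_{M_{\alpha\alpha}}-c_{M_{11}}|=2|\delta|s_\alpha\ge2^{\alpha-1}. \qquad\square$$

## 5 Conclusion

Up to the multiple-choice equations, nested blocks realize every integer choice of coefficients for $x$ and $y$. With enough blocks, their overlap counts are exactly the smallest valid coefficients for $z$. This is why the $n$-block inequalities describe the BIP. Proposition 6 shows that the number of blocks required can be exponential in the number of rows. We have not determined the exact worst-case rank for matrices of a given size.
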